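\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hist}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Value of Familiarity in One Update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A forecast is worth less to a reader who is unsure of its author's perspective. Lukyanov and Pototskiy find the exact threshold at which better outcome feedback starts to erode a familiar forecaster's advantage. They also show that opening part of a rival's archive can lower forecasting quality and total surplus, whereas opening all of it raises both. We give a simpler, self-contained proof of these two results. The reader's loss from not knowing a source's bias equals the posterior variance of that bias, once the current report is counted among the records. One update therefore replaces two successive inference problems and a change of variables. The assumptions are the original ones: Gaussian learning, equal expertise and records from distinct dates. The statements about prices and surplus concern a covered interior Hotelling market, before implementation costs.
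\end{abstract}

\section{Introduction}

Suppose that an economist adds the same unknown amount to every growth forecast he publishes. A client who knew the amount would deduct it and predict as well as his evidence allows. If she deducts a tenth of a point too much, her prediction falls short of that benchmark by a tenth of a point. Her mistake about the economist passes one for one into her view of growth. To value his next report, it is therefore enough to ask how well she will know him after reading it.

We use this observation to simplify the proof of the two main results of \citet[Propositions~3 and~6]{LPa}. In their Gaussian model, consumers hold $n$ past reports from a familiar source and $m\leq n$ from an equally expert rival, all concerning different dates. First, better feedback about past outcomes widens the familiar source's advantage when $m=0$, but for $0<m<n$ it does so only below an explicit threshold. Second, in a covered interior market, opening more rival records always benefits consumers. It lowers forecasting quality exactly when the familiar source's share, averaged before and after, exceeds $3/4$, and gross surplus exactly when that average exceeds $4/5$. Complete opening raises all three outcomes. We prove both results in full.

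The existing derivation comes from \citet{SethiYildiz2016}. It updates the perspective from past reports, converts the current report into a signal of the state, and then updates the state. To obtain the threshold, \citet{LPa} rewrite the resulting ratio in new variables. We omit the conversion, the update of the state and the rewriting. The current report is treated as one more observation of the bias, and a single sum of precisions gives its value in the required form. The constants in the threshold are the terms of this sum.

The shortest earlier treatment we know is \citet{LPb}, which develops the same model further. Its Section~2.2 retains both inference problems and the change of variables; \citet[Section~3]{LO} also solve the two problems separately. It does shorten the subsequent algebra. Equation~(8) there obtains the threshold by logarithmic differentiation, equation~(16) takes the reciprocal of the advantage when $m=n-1$, and equation~(24) obtains the share cutoffs by following the consumers who switch. We use the reciprocal for general $m$. For the cutoffs, we write the quadratic surplus formulas of \citet{LPa} in terms of the rival's share, so that one subtraction suffices. These later steps only rearrange known arguments. Our contribution is the argument for Lemma~\ref{lem:value}, which removes a stage from the proof of both results. Its ingredients are standard in signal extraction: a forecast error is orthogonal to the forecast, and two variables have the same conditional variance given their sum.

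The price game is that of \citet{Hotelling1929}. The possibility that helping a small firm lowers surplus appears in \citet{LahiriOno1988} and, for differentiated products, in \citet{WangZhao2007}. Both connections are noted by \citet[footnote~13]{LPb}.

Section~\ref{sec:learning} values a report and Section~\ref{sec:market} derives prices. Sections~\ref{sec:feedback} and~\ref{sec:welfare} state the two results, and Section~\ref{sec:limits} discusses their scope. Appendix~\ref{app:proofs} contains all the proofs.

\section{Reports and their value}\label{sec:learning}

\subsection{Environment}

There is a familiar source $F$ and a rival $U$, both with known expertise $\phi>0$. Source $i$ has a fixed perspective $\mu_i$, normally distributed with known mean and precision $\rho>0$. At date $t$ the state is $\theta_t\sim\N(0,1)$ and the source reports
\[
y_{it}=\frac{\mu_i+\phi(\theta_t+\varepsilon_{it})}{1+\phi},
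\qquad \varepsilon_{it}\sim\N(0,\phi^{-1}).
\]
A \emph{record} consists of a past report and an outcome signal $d_t=\theta_t+\nu_t$, where $\nu_t\sim\N(0,\delta^{-1})$. Consumers have $n\geq1$ records from $F$ and $m\in\{0,\ldots,n\}$ from $U$. The $n+m$ dates are distinct and are chosen without regard to the contents of the records. Consumers also see a public profile of each source, equal to $\mu_i$ plus a centred normal error of precision $\chi$. The precisions $\delta,\chi\geq0$ are finite, and zero means that the signal is absent. All perspectives, states and errors are mutually independent.

Let $\Hist$ denote the records and profiles. A consumer may buy one report $y$ about a new state $\theta$, which she then predicts under quadratic loss. Her expected loss without the report is one, so its value is $1-\Var(\theta\mid y,\Hist)$. By normality, this number does not depend on the realized evidence.

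\subsection{The current report as a record}

Split each report into a constant \emph{bias} and an unbiased forecast:
\[
y_{it}=\alpha_i+f_{it},\qquad
\alpha_i=\frac{\mu_i}{1+\phi},\qquad
f_{it}=\beta(\theta_t+\varepsilon_{it}),\qquad
\beta=\frac{\phi}{1+\phi}.
\]
The two constants of \citet{LPa} are
\begin{equation}\label{eq:constants}
A=1+\phi(1+\phi)(\rho+\chi),\qquad
\zeta=\left(1-\frac{\beta\delta}{1+\delta}\right)^{-1}
=\frac{(1+\phi)(1+\delta)}{1+\delta+\phi}.
\end{equation}

\begin{lemma}\label{lem:value}
If a source has bias $\alpha$ and the consumer holds $j$ of its records, its current report $y$ has value
\begin{equation}\label{eq:value}
b_j=\beta-\Var(\alpha\mid y,\Hist)=\beta-\frac{\beta}{A+j\zeta}.
\end{equation}
\end{lemma}

With a known bias the report would be worth $\beta$. The consumer loses exactly the variance of the bias that remains after she has read it. The denominator in \eqref{eq:value} counts her evidence about the bias, taking a report without feedback as the unit. The prior and profile supply $A-1$ units, the current report supplies one, and each record supplies $\zeta$.

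\section{Prices at renewal}\label{sec:market}

Write $b_F=b_n$, $b_U=b_m$ and $\Delta=b_F-b_U\geq0$. The sources have marginal cost $c\geq0$ and simultaneously choose prices $p_F,p_U\geq c$, which convey no information. A unit mass of consumers is spread uniformly on $[0,1]$. The consumer at $x$ obtains $\bar v+b_F-p_F-\tau x$ from $F$, obtains $\bar v+b_U-p_U-\tau(1-x)$ from $U$, and obtains zero if she abstains. The parameter $\tau>0$ measures the cost of mismatch.

An equilibrium is \emph{covered and interior} if everyone buys and both sources sell. The market results assume
\begin{equation}\label{eq:covered}
\Delta<3\tau,\qquad
\bar v-c+\frac{b_F+b_U}{2}\geq\frac{3\tau}{2}.
\end{equation}
These are the conditions of \citet[Proposition~2]{LPa}, except that we allow equality in the second.

\begin{lemma}\label{lem:prices}
Under \eqref{eq:covered} there is exactly one covered interior equilibrium. The prices and the rival's share $s\in(0,1/2]$ are determined by
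\begin{equation}\label{eq:prices}
p_F=c+2\tau(1-s),\qquad p_U=c+2\tau s,\qquad \Delta=3\tau(1-2s).
\end{equation}
\end{lemma}

The familiar source thus charges a premium of $p_F-p_U=2\Delta/3$.

\section{Feedback and the familiar source's advantage}\label{sec:feedback}

Feedback affects the advantage only through the weight $\zeta$ of a record. The following result needs no assumption about the market. Derivatives at $\delta=0$ are taken from the right.

\begin{proposition}[Lukyanov and Pototskiy]\label{prop:feedback}
The advantage is zero when $m=n$. For $0\leq m<n$,
\begin{equation}\label{eq:gap}
\Delta=\frac{\phi}{1+\phi}\,\frac{(n-m)\zeta}{(A+n\zeta)(A+m\zeta)}>0,
\qquad
\sgn\frac{\partial\Delta}{\partial\delta}=\sgn(A^2-nm\zeta^2).
\end{equation}
Hence $\Delta$ is strictly increasing in $\delta$ when $m=0$. For $0<m<n$, put $H=A/\sqrt{nm}$.
\begin{enumerate}
\item If $H\leq1$, then $\partial\Delta/\partial\delta<0$, except that it vanishes when $H=1$ and $\delta=0$.
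\item If $H\geq1+\phi$, then $\partial\Delta/\partial\delta>0$ for all $\delta\geq0$.
\item If $1<H<1+\phi$, then $\Delta$ rises strictly up to
\[
\delta^*=\frac{(1+\phi)(H-1)}{1+\phi-H}
\]
and falls strictly thereafter.
\end{enumerate}
\end{proposition}

The three cases have a direct reading. An outcome signal explains the fraction $1-1/\zeta$ of the variance of a past unbiased forecast, and the advantage peaks when this fraction equals $1-1/H$. The fraction starts at zero and stays below $\beta$, because even the true outcome does not reveal the source's own error. The peak may therefore lie before, beyond or within the attainable range. Wherever \eqref{eq:covered} holds, the price premium moves in the same direction as $\Delta$.

\section{Archive opening and surplus}\label{sec:welfare}

Let $Q$ be the average value of the reports purchased, $CS$ consumer surplus, and $W$ the sum of consumer surplus and profits. Fix all parameters except $m$, and raise $m$ from $m_0$ to $m_1$, where $0\leq m_0<m_1\leq n$. Subscripts $0$ and $1$ on market outcomes refer to the two archives. Let $g=b_{m_1}-b_{m_0}$ be the gain in the rival's value and $\bar s=(s_0+s_1)/2$ its average share.

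\begin{proposition}[Lukyanov and Pototskiy]\label{prop:archive}
Suppose that \eqref{eq:covered} holds at $m_0$. Then it holds at $m_1$, the premium falls by $2g/3>0$, and
\begin{equation}\label{eq:changes}
\begin{aligned}
CS_1-CS_0&=\frac g3\,(\bar s+1)
&&=g\left[\frac12-\frac{\Delta_0+\Delta_1}{36\tau}\right],\\
Q_1-Q_0&=2g\left(\bar s-\frac14\right)
&&=g\left[\frac12-\frac{\Delta_0+\Delta_1}{6\tau}\right],\\
W_1-W_0&=\frac{5g}{3}\left(\bar s-\frac15\right)
&&=g\left[\frac12-\frac{5(\Delta_0+\Delta_1)}{36\tau}\right].
\end{aligned}
\end{equation}
Consumer surplus therefore rises strictly. The familiar source's average share is $1-\bar s$; $Q$ falls if and only if it exceeds $3/4$, and $W$ falls if and only if it exceeds $4/5$. If $m_1=n$, all three outcomes rise strictly.
\end{proposition}

Each outcome is a convex parabola in the rival's share, and the cutoffs are the vertices. Complete opening takes that share to one half, so its average exceeds one quarter whatever its positive starting value. In particular, if \eqref{eq:covered} holds with a closed archive, complete access is strictly better on all three measures than every incomplete archive.

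One example displays both results. Take $\phi=1$, $\rho=1/2$, $\chi=0$ and $n=4$, so that $A=2$. Feedback raises the advantage when $m=0$ and lowers it when $m=1$, where $H=1$. Now set $\delta=0$, $\tau=1/16$ and $\bar v\geq c$. Then $b_0=1/4$, $b_1=1/3$ and $b_4=5/12$, and \eqref{eq:covered} holds at $m=0$. Opening the first record raises the rival's share from $1/18$ to $5/18$. Consumer surplus rises by $7/216$, while $Q$ falls by $1/72$ and $W$ by $1/216$.

\section{Interpretation and limitations}\label{sec:limits}

The two equalities in Lemma~\ref{lem:value} use different assumptions. The first requires that the current state and signal error be independent of the bias and the history. It remains valid when the two sources' past reports concern the same dates. Distinct dates are used in the second equality, where the precisions are added, and Propositions~\ref{prop:feedback} and~\ref{prop:archive} both rely on it.

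We do not treat overlapping dates, which \citet[Appendix~B]{LPa} study separately, or the rival's choice of how many records to release, which is the subject of \citet{LPb}. Histories are given, prices are set once, and surplus excludes the cost of supplying records.

\section{Conclusion}

In this model, the value of a report is determined by what its reader ends up knowing about the source. Counting the report among the records gives that value in one update. The feedback threshold then follows from one derivative, and the effects of opening an archive from one subtraction.

\appendix

\section{Proofs}\label{app:proofs}

We use elementary properties of jointly normal variables and the usual rule for a normal mean \citep[Chapter~9]{DeGroot1970}. If a variable has a normal prior of precision $h_0$ and is observed with centred normal errors of precisions $h_1,\ldots,h_k$, independent of it and of one another, its posterior precision is $h_0+\cdots+h_k$.

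\subsection{Proof of Lemma~\ref{lem:value}}

Drop the source index and the current date. Since $\Var f=\Cov(f,\theta)=\beta$, the error $e=\theta-f$ has variance $1-\beta$ and is independent of $f$. The pair $(e,f)$ is independent of $(\alpha,\Hist)$, so $e$ is independent of $(y,\alpha,\Hist)$. The identity $\theta=y-\alpha+e$ now gives
\[
\Var(\theta\mid y,\Hist)=\Var(\alpha\mid y,\Hist)+1-\beta,
\]
which is the first equality.

The current report measures $\alpha$ with error $f$, of variance $\beta$. A record gives $y_t-\E[f_t\mid d_t]$, which measures $\alpha$ with an error of variance
\[
\Var(f_t\mid d_t)=\beta-\beta^2\frac{\delta}{1+\delta}=\frac{\beta}{\zeta}.
\]
Because dates are distinct, these errors are mutually independent. The outcome signals and the data on the other source are independent of $\alpha$, of its profile and of these errors, so they add nothing further. Thus
\[
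\frac{1}{\Var(\alpha\mid y,\Hist)}
=\underbrace{(1+\phi)^2(\rho+\chi)}_{\text{prior and profile}}
+\underbrace{1/\beta}_{\text{current report}}
+\underbrace{j\zeta/\beta}_{\text{records}}
=\frac{A+j\zeta}{\beta}.
\]
This is the second equality.\qed

\subsection{Proof of Lemma~\ref{lem:prices}}

When everyone buys and both sources sell, their demands are $s_U=s$ and $s_F=1-s$, where
\[
s=\frac12+\frac{p_F-p_U-\Delta}{2\tau}.
\]
The first-order conditions are $p_i-c=2\tau s_i$, and together with this equation they are equivalent to \eqref{eq:prices}. Every consumer's two offers have average utility $\bar v+(b_F+b_U-p_F-p_U-\tau)/2$. By \eqref{eq:covered}, this is nonnegative at the prices \eqref{eq:prices}, so everyone does buy, and $0<s\leq1/2$. After any deviation, demand is at most the positive part of the linear expression $s_i$. The concave quadratic $(p_i-c)s_i$ attains a positive maximum at \eqref{eq:prices}, so no deviation pays.

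Conversely, a price cut preserves coverage, so every covered interior equilibrium has $p_i-c\leq2\tau s_i$ for both sources (trivially if $p_i=c$). If one inequality were strict, then $p_F+p_U<2c+2\tau$ and the average utility above would be positive. That source would gain from a small price increase. Hence both first-order conditions hold.\qed

\subsection{Proof of Proposition~\ref{prop:feedback}}

Lemma~\ref{lem:value} gives $\Delta=\beta/(A+m\zeta)-\beta/(A+n\zeta)$, which is the stated formula and vanishes at $m=n$. For $m<n$,
\[
\frac{\beta(n-m)}{\Delta}=\frac{A^2}{\zeta}+A(n+m)+nm\zeta.
\]
The right side has derivative $nm-A^2/\zeta^2$ in $\zeta$. By \eqref{eq:constants}, $\zeta$ has a positive derivative in $\delta$ and ranges over $[1,1+\phi)$. This proves the sign in \eqref{eq:gap}. For $m>0$ it is the sign of $H-\zeta$, which gives the three cases, and $\zeta=H$ solves to $\delta=\delta^*$.\qed

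\subsection{Proof of Proposition~\ref{prop:archive}}

By Lemma~\ref{lem:value}, the opening leaves $b_F$ fixed and raises $b_U$ by $g>0$, to at most $b_F$. Thus \eqref{eq:covered} persists, the premium $2\Delta/3$ falls by $2g/3$, and $s_1-s_0=g/(6\tau)$.

Compare an equilibrium with the allocation in which everyone buys from $F$ at $p_F$, where mismatch costs $\tau/2$. The rival's $s$ customers each give up $\Delta$ in report value. In total they save $\int_{1-s}^1\tau(2x-1)\,dx=\tau s(1-s)$ in mismatch. Their utility gains run linearly from $0$ to $2\tau s$ and total $\tau s^2$. Substituting \eqref{eq:prices},
\begin{alignat*}{2}
Q&=b_F-s\Delta&&=\text{const}+\tau(6s^2-3s),\\
W&=\bar v-c+Q-\tau/2+\tau s(1-s)&&=\text{const}+\tau(5s^2-2s),\\
CS&=\bar v+b_F-p_F-\tau/2+\tau s^2&&=\text{const}+\tau(s^2+2s),
\end{alignat*}
with constants independent of $m$. The opening raises $\tau s$ by $g/6$ and $\tau s^2$ by $g\bar s/3$. This gives the first expressions in \eqref{eq:changes}, and hence the signs. The second expressions follow from $\bar s=1/2-(\Delta_0+\Delta_1)/(12\tau)$. Finally, if $m_1=n$, then $s_1=1/2$ and $s_0>0$, so $\bar s>1/4$ and all three changes are positive.\qed

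\end{document}
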